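# The Probability that UMDA and PBIL Find a Needle in a Haystack

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shapiro (2005) proved that UMDA with population size $N$ almost never samples the needle among the strings of length $L$ when $N\ll 2^{L/2}/\sqrt L$. His simulations placed the transition higher, at $N\approx\sqrt L\,2^{L/2}$. This paper proves that the transition is there and determines the behaviour at every population size, for the Markov chain he analysed (uniform start, no margins). Put $\kappa=N^2/(L2^L)$ and let $L\to\infty$. When $\kappa\to0$, the success probability is found up to a factor $1+o(1)$. When $\kappa$ is of order one, the failure probability is $\sqrt{8\kappa}\,K_1(\sqrt{8\kappa})+O(1/L)$, where $K_1$ is a modified Bessel function. When $\kappa\to\infty$, at any speed, the failure probability is $\exp[-(1+o(1))\sqrt{8\kappa}]$. The results extend to PBIL with learning rate $\alpha$ and $\mu$ selected strings, with $\kappa=N\mu/(\alpha^2L2^L)$, provided that $\mu/\alpha^2\ge2$ and $N/\mu$ is subexponential in $L$.

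**Keywords**

Estimation of distribution algorithms, genetic drift, population sizing, needle-in-a-haystack problem, martingales, Wright–Fisher diffusion.

## 1 Introduction

An estimation of distribution algorithm (EDA) repeatedly fits a probability model to strings drawn from the previous model. Sampling errors accumulate, and the model can settle on one string before the optimum has been seen. This effect is called drift. The needle-in-a-haystack problem isolates it, because fitness carries no information until the single optimal string has been sampled.

How likely is the needle to be sampled at all? For the univariate marginal distribution algorithm (UMDA), theorem 1 of Shapiro (2005) bounds this probability by $O(N^2L2^{-L})$. The bound is one-sided, and it stops being informative at a population size which is a factor $L$ below the transition seen in his simulations.

The aim here is to replace the bound by matching asymptotics. We cover all population sizes, from $N=2$ to populations far larger than the search space. Below the transition we obtain the success probability with its leading constant. At the transition we obtain the limiting curve, and above it the exponential rate of failure. The proofs also cover truncation selection and population-based incremental learning (PBIL), under the two conditions in equation (2). Throughout, the model starts uniform and its parameters are not kept away from 0 and 1 by margins or mutation.

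## 2 Theoretical Background

This section fixes the algorithm and the notation, and reviews what is known.

The model has parameters $\gamma_1(t),\dots,\gamma_L(t)$, all equal to $1/2$ at $t=0$. The algorithmic parameters are integers $N\ge\mu\ge1$ and a learning rate $\alpha\in(0,1]$. Generation $t=0,1,\dots$ has three steps.

- **Sampling:** draw $N$ strings with all bits independent, bit $i$ being 1 with probability $\gamma_i(t)$.
- **Selection:** keep the $\mu$ fittest strings $x^1,\dots,x^\mu$, breaking ties uniformly at random.
- **Learning:** set

$$\gamma_i(t+1)=(1-\alpha)\gamma_i(t)+\frac{\alpha}{\mu}\sum_{j=1}^{\mu}x_i^j. \tag{1}$$

This is PBIL, and the case $\alpha=1$ is UMDA. The needle has fitness 1 and all other strings have fitness 0. By symmetry we take the needle to be the all-ones string $\mathbf 1$. Let $T$ be the first generation in which it is sampled, with $T=\infty$ if there is none.

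Write $n=\mu/\alpha^2$ for the effective population size. The parameters may depend on $L$ in any way, subject to

$$n\ge2,\qquad \ln(N/\mu)=o(L). \tag{2}$$

For $\alpha=1$ and $\mu=N\ge2$ these conditions hold automatically, and up to time $T$ the process is the chain in equation (15) of Shapiro (2005). We call this case *simple UMDA*. (His pseudocode can also be read as redrawing the selected strings with replacement. That extra noise is absent from the chain used in his theorem, and is not treated here.)

The closest earlier results are Shapiro's. Besides the theorem quoted above, he showed that the learning rate of PBIL must be exponentially small on this problem (Shapiro, 2003). He later extended the necessary condition $N=\Omega(2^{L/2}/\sqrt L)$ to a wider class of EDAs (Shapiro, 2006). This is the bound recorded in the survey of Krejca and Witt (2018), and we know of no published sharpening of it for UMDA. The scaling $\sqrt L\,2^{L/2}$ is an empirical finding of Shapiro (2005).

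Later work describes drift at a single site. Friedrich et al. (2016) studied the movement of neutral parameters to the boundary. Doerr and Zheng (2020) proved that it takes $\Theta(\mu/\alpha^2)$ generations, using a martingale tail bound and a square-root potential. Relatives of both tools appear below. Near the transition, however, the search is decided in about $n/L$ generations, while every parameter is still close to $1/2$.

We also borrow two ideas from probability theory. The change of measure in section 3.2 is a Doob transform, known in population genetics as conditioning on fixation (Ewens, 1973). The form of the limiting curve is suggested by the identity of Dufresne (1990) for the integral of geometric Brownian motion.

## 3 Drift and the Probability of a Single String

### 3.1 The Algorithm as a Martingale

Before time $T$ all strings tie, so we may suppose that the first $\mu$ strings are the ones selected. We continue this flat dynamics after time $T$ as well, which leaves the law of $T$ unchanged. The $\gamma_i$ are then independent, identically distributed martingales, symmetric about $1/2$. Define

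$$Q=2^L,\qquad \rho=1-\frac1n,\qquad \tau=-\frac1{\ln\rho},\qquad \delta=\frac Ln,\qquad \kappa=\frac{Nn}{LQ}.$$

Note that $n-1\le\tau\le n$ and $N/Q=\kappa\delta$.

A string drawn in generation $t$ is the needle with probability $p_t=\prod_i\gamma_i(t)$, and $M_t=Qp_t$ is a martingale of mean 1. We write $E_t$ for expectation given the generations before $t$. Inside $E_t$, the event "miss" means that generation $t$ contains no needle, and "hit" is its complement.

The following heuristic explains the scaling, and plays no part in the proofs. At first, each generation changes $M_t$ by a relative amount of variance about $\delta$. In the time $u=\delta t$, it should therefore resemble $\exp(B_u-u/2)$, with $B$ a standard Brownian motion. Needles arrive at rate $\kappa M$ in this time. By Dufresne's identity, $\int_0^\infty\exp(B_u-u/2)\,du$ is distributed as $2$ divided by a standard exponential variable. This predicts the failure probability

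$$\Phi(\kappa)=\int_0^\infty e^{-w-2\kappa/w}\,dw=\sqrt{8\kappa}\,K_1(\sqrt{8\kappa}). \tag{3}$$

### 3.2 The Process Seen from the Needle

In a small population, success comes from rare runs in which $M_t$ grows large. To make those runs typical, let $\hat P$ be the measure with density $M_t$ relative to $P$ on the first $t$ generations. These densities are consistent because $M_t$ is a martingale. Under $\hat P$ the sites are still independent, and $\hat Ef(\gamma_i(t))=E[2\gamma_i(t)f(\gamma_i(t))]$. The small probability we want becomes a mean waiting time.

**Lemma 1** *Under $\hat P$, the conditional probability of a miss in generation $t$ is at most $(1-p_t)^N$. Moreover,*

$$\frac NQ\hat P(T>t)\le P(T=t)\le\frac NQ\hat P(T\ge t), \tag{4}$$

*and so*

$$\frac NQ\hat ET\le P(T<\infty)\le\frac NQ(\hat ET+1). \tag{5}$$

**Proof:** The inequality of Harris (1960) states that two increasing functions of independent bits have nonnegative covariance. Now $M_{t+1}$ increases with the bits of generation $t$, and the indicator of a miss decreases. Hence $E_t[M_{t+1};\text{miss}]\le M_t(1-p_t)^N$, which is the first claim.

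Next, $P(T=t)=E[1_{T\ge t}(1-(1-p_t)^N)]$, and

$$Np_t(1-p_t)^N\le1-(1-p_t)^N\le Np_t.$$

Substitute $Np_t=(N/Q)M_t$, and use the first claim on the left. This gives (4), and summing over $t$ gives (5). □

## 4 Case Study: UMDA and PBIL

### 4.1 The algorithms on a flat landscape

Let $H(x)=-x\ln x-(1-x)\ln(1-x)$, and let $h_t=EH(\gamma_1(t))$ be the mean entropy per site. Its continuous counterpart is

$$h(s)=EH(\Gamma_s),\qquad d\Gamma_s=\sqrt{\Gamma_s(1-\Gamma_s)}\,dB_s,\qquad\Gamma_0=\tfrac12,$$

where $\Gamma$ is the neutral Wright–Fisher diffusion. The function $h$ has no parameters.

Put $y_i(t)=2\gamma_i(t)-1$. The letter $C$ denotes constants which may change from line to line. The next lemma is proved in appendix B.

**Lemma 2**

1. *$Ey_i(t)^2=1-\rho^t\le t/n$. For $t\ge1$, $E\exp[ny_i(t)^2/(4t)]\le\sqrt2$. Also $Ey_i(t)^4\le C(t/n)^2$ and $E_t(\gamma_i(t+1)-\gamma_i(t))^4\le C/n^2$.*
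2. *The sequence $h_t$ is nonincreasing, $\rho^t/2\le h_t\le H(\rho^t/2)$, and $h_t=\ln2-t/(2n)+O(t^2/n^2)$.*
3. *If $n\to\infty$ and $t/n\to s$, then $h_t\to h(s)$. The function $h$ is continuous and strictly decreasing. It satisfies $h(s)=\ln2-s/2+O(s^2)$ as $s\to0$, and $\ln h(s)\sim-s$ as $s\to\infty$.*
4. *Under $\hat P$, $\ln p_t$ has mean $-Lh_t$ and variance at most $\min(L,\delta t)$.*
5. *If $t\le n$ and $k\ge t$, then $\hat EM_k^{-1/2}=EM_k^{1/2}\le e^{-\delta t/16}$.*

### 4.2 The algorithms and the needle-in-a-haystack problem

**Theorem 1** *Let $L\to\infty$ with parameters satisfying (2), and let $\kappa=Nn/(L2^L)$.*

*(a) If $\kappa\to0$, then*

$$P(T<\infty)=(1+o(1))\,\frac{N\tau}{2^L}\;h^{-1}\!\left(\frac{\ln(2+Nn/L)}{L}\right). \tag{6}$$

*(b) If $\kappa$ stays in a compact subset of $(0,\infty)$, then*

$$P(T=\infty)=\sqrt{8\kappa}\,K_1(\sqrt{8\kappa})+O(1/L).$$

*(c) If $\kappa\to\infty$, then*

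$$P(T=\infty)=\exp\left[-(1+o(1))\sqrt{8\kappa}\right].$$

No restriction is placed on how fast $\kappa$ tends to zero or infinity. Every admissible sequence of parameters therefore has a subsequence covered by one of the three parts. Within part (a), formula (6) takes the forms

$$P(T<\infty)\sim\begin{cases}\dfrac{N\tau}{2^L}\,\ln\dfrac{L}{\ln(Nn)}&\text{if }\ln(Nn)/L\to0,\\[2ex]\dfrac{Nn}{2^L}\,h^{-1}(\beta)&\text{if }\ln(Nn)/L\to\beta\in(0,\ln2),\\[2ex]2\kappa\ln(1/\kappa)&\text{if }\ln(Nn)/L\to\ln2.\end{cases} \tag{7}$$

The proof is in appendix A. For (a), we show that under $\hat P$ the needle appears when the entropy $Lh_t$ of the model has fallen to roughly the logarithm of the number of strings drawn. For (b), we show that $\Phi(\kappa M_t)$, set to zero once the needle is found, is nearly a martingale. Part (c) concerns probabilities which may be far below the error in (b). It uses an exact submartingale and an exact supermartingale with matching exponents.

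### 4.3 Setting the algorithmic parameters

All three expressions in (7) tend to zero, and $\Phi$ decreases continuously from 1 to 0. Taking subsequences in theorem 1 gives the following.

**Corollary 1** *Under (2), the success probability tends to 0 if and only if $\kappa\to0$, and tends to 1 if and only if $\kappa\to\infty$.*

For simple UMDA, $\kappa=N^2/(L2^L)$. The critical population size is thus $\sqrt L\,2^{L/2}$, which closes the factor $L$ between Shapiro's theorem and his simulations. Even odds are reached at about $0.44\sqrt L\,2^{L/2}$. If the failure probability $\varepsilon_L$ tends to zero, then part (c) gives

$$N\sim\sqrt{L2^L/8}\;\ln(1/\varepsilon_L).$$

The earlier bound $O(N^2L2^{-L})$ is also improved throughout its own range. For polynomial $N$, its factor $L$ is replaced by $\Theta(\ln L)$. For $N\sim2^{cL}$ with $0<c<1/2$, it is replaced by the constant $h^{-1}(2c\ln2)$.

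For PBIL with update (1) and fixed $N$ and $\mu$, the critical learning rate is of order $2^{-L/2}/\sqrt L$.

## 5 Conclusions and Future Work

Under (2), the single quantity $\kappa$ decides whether UMDA and PBIL find the needle. Near the transition, the chance of sampling a given string decays $L$ times faster than the diversity at one site. This accounts for the factor $\sqrt L$ in the critical population size.

Two questions remain. Part (c) determines only the logarithm of the failure probability, and we do not know how far into that regime $\Phi$ stays correct up to a factor $1+o(1)$. The proofs also depend on the independence of the sites, so models which learn dependencies will need another argument.

## A Proof of theorem 1

Throughout, $L$ is sufficiently large. By (2), $N\le ne^{o(L)}$. Hence $n$ is exponentially large, and $\delta$ exponentially small, whenever $\liminf\ln(Nn)/L>0$.

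### A.1 The waiting time under $\hat P$

**Lemma 3** *For $a>0$ and integers $t\ge0$, $m\ge1$,*

$$\hat P(T<t)\le\hat P(p_t>a)+aNt, \tag{8}$$

$$\hat P(T\ge t+m)\le e^{-aNm/2}+2\max_{t\le k<t+m}\hat P(p_k<a), \tag{9}$$

$$\hat P(T>t)\le L\rho^t. \tag{10}$$

**Proof:** Since $Ep_k=1/Q$, we have $P(T<t)\le Nt/Q$. Therefore $\hat P(T<t,\ p_t\le a)\le Qa\,P(T<t)\le aNt$, which gives (8).

By lemma 1, $1_{T\ge k}\exp(N\sum_{j<k}p_j)$ is a $\hat P$-supermartingale starting at 1. So the event that $T\ge t+m$ and $\sum_{j<t+m}p_j\ge am/2$ has probability at most $e^{-aNm/2}$. If the sum is smaller, then $p_k<a$ for more than half of the $k\in[t,t+m)$. Markov's inequality bounds the probability of this by the last term of (9).

Finally, lemma 1 and lemma 2(1) give

$$\hat P(T>t)\le\hat E(1-p_t)\le\sum_i\hat E(1-\gamma_i(t))=L\rho^t/2.\qquad\square$$

**Lemma 4** *If $n\ge L$ and $5+64\max(0,\ln(1/\kappa))\le u\le L$, then*

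$$\delta\sum_{k\ge u/\delta}\hat P(T\ge k)\le Ce^{-u/100}.$$

**Proof:** Let $u/\delta\le k\le2n$ and $t=\lfloor k/2\rfloor$. Then $t\le n$, $\delta t\ge2$ and $\kappa e^{\delta t/32}\ge1$. Apply (9) with $m=t$ and $a=e^{\delta t/16}/Q$. By lemma 2(5) and Markov's inequality, each probability in the maximum is at most $e^{-\delta t/32}$. Also $aNm/2=\kappa\delta t\,e^{\delta t/16}/2\ge e^{\delta t/32}$. Hence

$$\hat P(T\ge k)\le3e^{-\delta t/32}\le4e^{-\delta k/64}.$$

For $k>2n$, monotonicity now gives $\hat P(T\ge k)\le Ce^{-L/32}$. Taking the geometric mean with (10) gives $\hat P(T\ge k)\le C\sqrt L\,e^{-L/64}\rho^{(k-1)/2}$. The quantity in the lemma is therefore at most $C(e^{-u/64}+L^{3/2}e^{-L/64})\le Ce^{-u/100}$. □

### A.2 Small populations: part (a)

Put $R=\ln(Nn)\ge\ln2$, and let $s_*$ be the value of $h^{-1}$ in (6). By (5), it suffices to show that $\hat ET\sim\tau s_*\to\infty$. Passing to subsequences, we may assume that $R/L\to\beta\in[0,\ln2]$. Below, $\epsilon\in(0,1/4)$ is fixed but arbitrary.

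**Case $\beta=\ln2$.** Here $\ell=\ln(1/\kappa)$ tends to infinity and is $o(L)$. The argument of $h^{-1}$ is $\ln2-(1+o(1))\ell/L$. By lemma 2(3), $\tau s_*\sim2\ell/\delta$.

By lemma 2(2,4), for $\delta t\le3\ell$ the variable $\ln M_t$ has $\hat P$-mean $\delta t/2+O(\ell^2/L)$ and variance at most $3\ell$. Thus $(\ln M_t-\delta t/2)/\ell\to0$ in probability, uniformly over these $t$.

- In (8), take $t=\lfloor(2-4\epsilon)\ell/\delta\rfloor$ and $a=e^{(1-\epsilon)\ell}/Q$. The first term tends to zero, and $aNt\le2\ell e^{-\epsilon\ell}\to0$.
- In (9), take $t=\lceil(2+\epsilon)\ell/\delta\rceil$, $m=\lceil\epsilon\ell/\delta\rceil$ and $a=e^\ell/Q$. The maximum tends to zero, and $aNm\ge\epsilon\ell\to\infty$.

So $\delta T/\ell\to2$ in $\hat P$-probability. Lemma 4 with $u=65\ell$ gives $\hat E(T-\lceil65\ell/\delta\rceil)^+=o(1/\delta)$. Bounded convergence then yields $\hat ET\sim2\ell/\delta$.

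**A tail bound for the other cases.** Put $r=L/R$. Apply (9) with $m=\lceil n\rceil$ and $a=e^{-R/2}$. For $k\ge t$, Markov's inequality applied to $-\ln p_k$ gives $\hat P(p_k<a)\le2rh_t$. Together with (10),

$$\hat P(T\ge t+\lceil n\rceil)\le\min\{\exp(-e^{R/2}/2),\,L\rho^t\}+4rH(\rho^t/2).$$

Use $\min(v,w)\le v^\epsilon w^{1-\epsilon}$ and $L^{1-\epsilon}\le Rr$. The function $R\exp(-\epsilon e^{R/2}/2)$ is bounded, and $H(x/2)\le C_\epsilon x^{1-\epsilon}$ on $[0,1]$. It follows that

$$\hat P(T\ge t+\lceil n\rceil)\le C_\epsilon\,r\,e^{-(1-\epsilon)t/\tau}\qquad\text{for all }t\ge0. \tag{11}$$

**Case $0<\beta<\ln2$.** Now $s_*\to s_0=h^{-1}(\beta)$ and $\tau\sim n$. By lemma 2(4), $L^{-1}\ln p_t+h_t\to0$ in $\hat P$-probability, uniformly in $t$.

- For $0<s<s_0$, apply (8) with $t=\lfloor sn\rfloor$ and $a=e^{-bL}$, where $\beta<b<h(s)$.
- For $s>s_0$, apply (9) with $t=\lceil sn\rceil$, $m=\lceil\epsilon n\rceil$ and $a=e^{-bL}$, where $h(s)<b<\beta$.

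By lemma 2(2,3), both right-hand sides tend to zero. So $T/n\to s_0$ in probability. Since $r$ is bounded, (11) makes $T/n$ uniformly integrable, and $\hat ET\sim ns_0$.

**Case $\beta=0$.** Now $r\to\infty$. Summing the smaller of 1 and (11) over $t$, and using $\tau\ge n/2\ge1$, gives

$$\hat ET\le\frac{\tau}{1-\epsilon}\,(\ln r+C_\epsilon).$$

For the lower bound, take $t=\lfloor(1-\epsilon)\tau\ln r\rfloor$. We have $-\ln p_t\ge\sum_i(1-\gamma_i(t))$. Under $\hat P$ this sum has independent terms in $[0,1]$, so its variance is at most its mean. The mean is $L\rho^t/2\ge Rr^\epsilon/2\to\infty$. With $a=\exp(-Rr^\epsilon/4)$, Chebyshev's inequality gives $\hat P(p_t>a)\to0$. Also $aNt\le\exp(R-Rr^\epsilon/4)\ln r\to0$. By (8), $\hat P(T<t)\to0$. As $\epsilon$ is arbitrary, $\hat ET\sim\tau\ln r$.

It remains to check that $s_*\sim\ln r$. Lemma 2(3) gives $s_*\sim\ln[L/\ln(2+Nn/L)]$. If $Nn\le L^2$, this expression and $\ln r$ are both $\ln L+O(\ln\ln L)$. Otherwise $R/2\le\ln(2+Nn/L)\le R$, and they differ by at most $\ln2$. This proves (6) and (7). □

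### A.3 The transition: part (b)

Here and in section A.4, write

$$S=\sum_iy_i,\qquad D=\sum_iy_i^2,\qquad w_i=\frac{1-\gamma_i}{\gamma_i},\qquad W=\sum_iw_i,$$

with the time index dropped when it is $t$. In this subsection, constants may depend on the compact set containing $\kappa$. Put $z_t=\kappa M_t$, so that $Np_t=\delta z_t$.

**Properties of $\Phi$.** Differentiating (3) under the integral shows that $z^k\Phi^{(k)}(z)$ is bounded for $k\le3$. The substitution $w\mapsto2z/w$ gives $z\Phi''(z)=2\Phi(z)$. Hence

$$z\Phi(z)\le\min(z,C)\le Cz^{1/4}.$$

From $1-e^{-v}\le\sqrt v$ we get $1-\Phi(z)\le\sqrt{2\pi z}$. For $z>0$ and $Z\ge0$ we have, uniformly, $|\Phi(zZ)-\Phi(z)|\le C|Z-1|$ and

$$\Phi(zZ)=\Phi(z)+z\Phi'(z)(Z-1)+z\Phi(z)(Z-1)^2+O(|Z-1|^3). \tag{12}$$

For $|Z-1|\le1/2$ these follow from Taylor's theorem. Otherwise they follow from the boundedness of $\Phi$ and of the coefficients.

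**One generation.** Suppose that $|y_i(t)|\le1/2$ for all $i$. Write $Z=M_{t+1}/M_t=\prod_i(1+d_i)$, where $d_i=\gamma_i(t+1)/\gamma_i(t)-1$. Given the past, the $d_i$ are independent, with mean 0, variance $w_i/n$ and fourth moment $O(n^{-2})$. So for $0\le k\le4$,

$$E_tZ^k=1+\sum_{j=2}^4\binom kj\sum_iE_td_i^j+O(\delta^2).$$

Taking second and fourth differences in $k$ gives

$$E_t(Z-1)^2=W/n+O(\delta^2),\qquad E_t(Z-1)^4=O(\delta^2).$$

Since $E_tZ=1$ exactly, (12) yields

$$E_t\Phi(z_{t+1})=\Phi(z)+z\Phi(z)W/n+O(\delta^{3/2}).$$

The probability $q$ of a hit satisfies $0\le\delta z-q\le(\delta z)^2$. By Hölder's inequality, $E_t[|Z-1|;\text{hit}]\le C\delta^{1/2}q^{3/4}$. Using also that $z\Phi(z)$ is bounded,

$$E_t[\Phi(z_{t+1});\text{hit}]=\delta z\Phi(z)+O(\delta^{5/4}(1+z)).$$

Finally, $w_i=1-2y_i+2y_i^2/(1+y_i)$, so $|W-L|\le2|S|+4D$. Put $F_t=1_{T\ge t}\Phi(z_t)$. Subtracting the last two displays gives

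$$|E_tF_{t+1}-F_t|\le\frac{C\delta}{L}\,z_t^{1/4}(|S_t|+D_t)+C\delta^{5/4}(1+z_t). \tag{13}$$

**Summing the errors.** Let $t_1=\lceil\sqrt L/\delta\rceil\le n$, and let $\sigma$ be the first time that some $|y_i|$ exceeds $1/2$. Doob's maximal inequality and lemma 2(1) give

$$P(\sigma\le t_1)\le\sqrt2\,Le^{-n/(16t_1)}\le\sqrt2\,Le^{-\sqrt L/32}.$$

By lemma 2(1), $ES_t^2\le\delta t$ and $ED_t^2\le C(\delta t)^2$. For $t\le t_1$, lemma 2(5) and the Cauchy–Schwarz inequality then give

$$E[z_t^{1/4}(|S_t|+D_t)]\le Ce^{-\delta t/32}(1+\delta t).$$

Sum (13) over $t<t_1\wedge\sigma$ and take expectations, using $Ez_t=\kappa$. The total error is $O(1/L)+O(\sqrt L\,\delta^{1/4})=O(1/L)$. Since $0\le F_t\le1$, removing the stopping time costs at most $P(\sigma\le t_1)$. Hence $EF_{t_1}=\Phi(\kappa)+O(1/L)$.

To finish, lemma 2(5) gives

$$0\le P(T\ge t_1)-EF_{t_1}\le E\sqrt{2\pi z_{t_1}}\le Ce^{-\sqrt L/16}.$$

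Also, (4) and lemma 4 with $u=\sqrt L$ give $P(t_1\le T<\infty)\le Ce^{-\sqrt L/100}$. Therefore $P(T=\infty)=\Phi(\kappa)+O(1/L)$. □

### A.4 Large populations: part (c)

Put $\Lambda=\sqrt{8\kappa}$ and $\omega=N/(\mu Q)$. By (2), $\omega=2^{-L+o(L)}$. We use the identities

$$Np=\mu\omega M,\qquad \alpha\Lambda=\mu\sqrt{8\omega/L}. \tag{14}$$

Fix $\epsilon\in(0,1/4)$.

**Lower bound on failure.** Let $A=(1+\epsilon)\Lambda$ and $G_t=\exp(-A\sqrt{M_t})$. We claim that

$$E_t[G_{t+1};\text{miss}]\ge G_t\qquad\text{whenever }M_t\le4. \tag{15}$$

If $M=0$, both sides equal 1. Suppose $0<M\le4$. All $o(1)$ terms below are uniform over such states. The arithmetic–geometric mean inequality gives

$$W\ge L(p^{-1/L}-1)\ge(1-o(1))L.$$

Put $\eta=\sqrt{2L\omega M}=o(1)$ and $\tilde\gamma_i=\gamma_i(1-\eta w_i/W)$. Let $\tilde E$ denote expectation when the $\mu$ selected strings are drawn with parameters $\tilde\gamma_i$ in place of $\gamma_i$. By Jensen's inequality and the independence of the sites,

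$$\tilde E\sqrt{M_{t+1}}\le\Big[M\prod_i(1-\alpha\eta w_i/W)\Big]^{1/2}\le\sqrt M\,e^{-\alpha\eta/2}.$$

Let $I$ be the relative entropy of this sampling law with respect to the true one. Sites with $\gamma_i=1$ contribute nothing. At any other site, the Bernoulli relative entropy has second derivative $1/(v(1-v))$ in its first argument $v$. On $[\tilde\gamma_i,\gamma_i]$ we have $v(1-v)\ge(1-\eta)\gamma_i(1-\gamma_i)$. Therefore

$$I\le\mu\sum_{i:\gamma_i<1}\frac{(\gamma_i-\tilde\gamma_i)^2}{2(1-\eta)\gamma_i(1-\gamma_i)}=\frac{\mu\eta^2}{2(1-\eta)W}\le(1+o(1))Np.$$

Changing measure and applying Jensen's inequality gives $\ln E_tG_{t+1}\ge-A\tilde E\sqrt{M_{t+1}}-I$. Both $G_{t+1}$ and the indicator of a miss decrease with the sampled bits. So Harris's inequality gives

$$\ln\frac{E_t[G_{t+1};\text{miss}]}{G_t}\ge N\ln(1-p)+A\sqrt M\,(1-e^{-\alpha\eta/2})-I.$$

The first term is $-(1+o(1))Np$. By (14), the second is $(2+2\epsilon-o(1))Np$. The sum of the three terms is positive, which proves (15).

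Let $\sigma$ be the first time that $M_t>4$. By (15), $1_{T\ge t\wedge\sigma}G_{t\wedge\sigma}$ is a submartingale. Hence $e^{-A}\le P(T\ge t)+e^{-2A}$ for every $t$, and

$$P(T=\infty)\ge(1-o(1))\,e^{-(1+\epsilon)\Lambda}. \tag{16}$$

**Upper bound on failure.** Now let $A=e^{-\epsilon}\Lambda$ and $G_t=\exp(-Ae^{S_t/2})$. We claim that

$$E_t[G_{t+1};\text{miss}]\le G_t\qquad\text{whenever }D_t<\epsilon. \tag{17}$$

In such a state, $S\le\sqrt L$ and every $|y_i|\le1/2$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we have $M\ge e^{S-\epsilon}$.

For a string $x$, put $\xi(x)=2\sum_i(x_i-\gamma_i)$. Then $S_{t+1}-S_t=(\alpha/\mu)\sum_{j\le\mu}\xi(x^j)$. Convexity of $e^{S/2}$ and (14) give

$$G_{t+1}\le G_t\prod_{j\le\mu}e^{-\theta\xi(x^j)},\qquad\theta=\frac{A\alpha}{2\mu}e^{S/2}=e^{-\epsilon}\sqrt{2\omega e^S/L}.$$

Because $\omega$ is exponentially small and $S\le\sqrt L$, we have $2\theta L\le\epsilon$. The range of $\xi$ has length $2L$, so $e^{-\theta\xi(\mathbf 1)}\ge e^{-\epsilon}E_te^{-\theta\xi}$. Hoeffding's lemma (see appendix B) gives $E_te^{-\theta\xi}\le e^{L\theta^2/2}$. For one selected string, therefore,

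$$E_t[e^{-\theta\xi(x)};x\ne\mathbf 1]\le(1-e^{-\epsilon}p)\,E_te^{-\theta\xi}\le\exp(-e^{-\epsilon}p+L\theta^2/2).$$

Each unselected string contributes a factor $1-p\le\exp(-e^{-\epsilon}p)$. The product over all $N$ strings is at most 1, because

$$\mu L\theta^2/2=e^{-2\epsilon}\mu\omega e^S\le e^{-\epsilon}Np.$$

This proves (17).

Fix $b>0$, and now let $\sigma$ be the first time that $S_t\le-b$ or $D_t\ge\epsilon$. Put $t_2=\lceil e^{b+1}\Lambda Q/N\rceil$. Since $\Lambda Q/N\ge\sqrt{8/(L\omega)}\to\infty$, rounding costs at most a factor 2, and

$$\frac n{t_2}\ge\frac{L\Lambda}{16e^{b+1}}.$$

A run with $T=\infty$ falls into at least one of three classes.

1. *$\sigma\le t_2$ and $S_\sigma\le-b$.* By (17), $1_{T\ge t\wedge\sigma}G_{t\wedge\sigma}$ is a supermartingale starting at $e^{-A}$. On these runs its value at $t_2$ is at least $\exp(-Ae^{-b/2})$. Their probability is at most $\exp[-A(1-e^{-b/2})]$.
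2. *$\sigma>t_2$.* Each of the first $t_2$ generations then has $p\ge e^{-b-1}/Q$ and is a miss. Conditioning on one generation at a time bounds the probability by $\exp(-Nt_2e^{-b-1}/Q)\le e^{-\Lambda}$.
3. *$D_t\ge\epsilon$ for some $t\le t_2$.* Apply Doob's inequality to the submartingale $\exp[nD_t/(4t_2)]$. By lemma 2(1) and independence, the probability is at most $2^{L/2}\exp[-\epsilon n/(4t_2)]$. This is below $e^{-\Lambda}$, since $L$ and $\Lambda$ both tend to infinity.

Hence $P(T=\infty)\le3\exp[-e^{-\epsilon}(1-e^{-b/2})\Lambda]$. As $\epsilon$ can be arbitrarily small and $b$ arbitrarily large, this and (16) prove part (c). □

## B Moments and entropy on a flat landscape

This appendix proves lemma 2. The site index is dropped.

**Part 1.** By (1), the increment of $\gamma$ has conditional mean 0 and variance $\gamma(1-\gamma)/n$. So $E[\gamma(t)(1-\gamma(t))]=\rho^t/4$, which is equivalent to $Ey(t)^2=1-\rho^t$.

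The lemma of Hoeffding (1963) states that $Ee^{\theta X}\le e^{\theta^2c^2/8}$ when $X$ has mean zero and lies in an interval of length $c$. The increment of $y$ is a sum of $\mu$ independent such terms, with $c=2\alpha/\mu$. Thus

$$E_te^{\theta(y(t+1)-y(t))}\le e^{\theta^2/(2n)},\qquad Ee^{\theta y(t)}\le e^{\theta^2t/(2n)}.$$

Take $\theta=g\sqrt{n/(2t)}$, with $g$ an independent standard normal variable, and average over $g$. This gives $E\exp[ny(t)^2/(4t)]\le Ee^{g^2/4}=\sqrt2$. The bound on $Ey(t)^4$ follows from $v^2\le2e^v$ for $v\ge0$. The same argument applies to a single increment.

**Part 2.** The sequence $h_t$ is nonincreasing because $H$ is concave and $\gamma$ is a martingale.

Since $H''\le-4$, the function $J(x)=H(x)-2x(1-x)$ is concave. It vanishes at 0 and 1, so it is nonnegative, and $h_t\ge\rho^t/2$.

Next, $H(x)=H(\min(x,1-x))$, and $\min(x,1-x)\le2x(1-x)\le1/2$. So $H(x)\le H(2x(1-x))$, and Jensen's inequality gives $h_t\le H(\rho^t/2)$.

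Finally,

$$\ln2-H\Big(\frac{1+y}2\Big)=\sum_{k\ge1}\frac{y^{2k}}{2k(2k-1)}=\frac{y^2}2+O(y^4)\qquad(|y|\le1).$$

With part 1, this gives the expansion of $h_t$.

**Part 3.** Let $m_k(t)=E\gamma(t)^k$. By Taylor's theorem and part 1,

$$m_k(t+1)=m_k(t)+\frac1n\binom k2\big(m_{k-1}(t)-m_k(t)\big)+O_k(n^{-3/2}).$$

This is Euler's scheme with step $1/n$ for the triangular linear system $m_k'=\binom k2(m_{k-1}-m_k)$. By Itô's formula, the moments of $\Gamma_s$ solve that system. So all moments converge when $t/n\to s$. Approximating $H$ uniformly by polynomials gives $h_t\to h(s)$.

The estimates of part 2 pass to the limit. They give the expansion at zero, and also $e^{-s}/2\le h(s)\le H(e^{-s}/2)$, from which $\ln h(s)\sim-s$. Continuity of $h$ follows from that of $\Gamma$. Lastly, $h(s)=EJ(\Gamma_s)+e^{-s}/2$. The first term is nonincreasing by concavity, so $h$ is strictly decreasing.

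**Part 4.** By symmetry about $1/2$, $\hat E\ln\gamma(t)=E[2\gamma(t)\ln\gamma(t)]=-h_t$. The inequality $v\ln^2v\le(v-1)^2$ for $v\ge0$ gives

$$\hat E\ln^2(2\gamma(t))=E[(1+y)\ln^2(1+y)]\le1-\rho^t\le\min(1,t/n).$$

Means and variances add over the independent sites.

**Part 5.** For $|y|\le1$ we have $(\sqrt{1+y}+\sqrt{1-y})/2\le1-y^2/8$. By symmetry and independence, $EM_k^{1/2}\le\exp[-L(1-\rho^k)/8]$. For $k\ge t$ and $t\le n$, we have $1-\rho^k\ge1-e^{-t/n}\ge t/(2n)$, which gives the bound. The identity $\hat EM_k^{-1/2}=EM_k^{1/2}$ follows from the definition of $\hat P$. □
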